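\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[2]
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Hn}{\mathcal H}
\newcommand{\Lv}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Cucker--Smale flocking with alternating leaders:\\
the sharp exponent under local leadership}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Cucker--Smale agents with weights $(1+r^2)^{-\beta}$ and time step at most $1/N$, on digraphs whose leader may change at every step. For general rooted switching, the known conditions for unconditional flocking require $\beta=O(1/N)$. We prove that the classical condition $\beta\le 1/2$ suffices, for every $N$ and every sequence of leaders, if the leadership is \emph{local} during a positive fraction of the time. Local means that the agents can be ranked so that each follower responds to a superior along a link which, up to a fixed factor, is no longer than the longest link of any route by which it could influence a superior. This holds if each follower responds to its nearest superior in an arbitrarily changing hierarchy. It also holds for rooted closest-neighbor graphs, for rooted subgraphs of a fixed tree, and for a leader moving on a fixed connected reciprocal network. The exponent is sharp, and for $\beta>1/2$ we obtain conditional flocking with the optimal scaling. Finally, three agents with two alternating leaders show that for general weights a non-integrable tail no longer guarantees flocking.
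\end{abstract}

\begin{IEEEkeywords}
Cucker--Smale model, alternating leaders, critical exponent, closest neighbors, products of stochastic matrices
\end{IEEEkeywords}

\section{Introduction}
This paper asks whether a Cucker--Smale (C-S) flock needs a longer range of communication when its leader keeps changing. We show that it does not, provided that the followers take their lead from nearby agents.

Let $x_i,v_i\in\mathbb R^d$ be the position and velocity of agent $i\in\V=\{1,\dots,N\}$, where $N\ge2$. The discrete-time C-S model \cite{CS} on a sequence of digraphs $\G(t)$ is
\begin{align}\begin{aligned}\label{model}
x_i(t+1)&=x_i(t)+hv_i(t),\\
v_i(t+1)&=v_i(t)+h\sum_{j\ne i}\chi_{ij}(t)\psi_{ij}(t)\,[v_j(t)-v_i(t)],\\
\psi_{ij}(t)&=(1+|x_i(t)-x_j(t)|^2)^{-\beta},\qquad \beta\ge0 .
\end{aligned}\end{align}
Here $\chi_{ij}(t)=1$ if $i$ responds to $j$ at time $t$, and $\chi_{ij}(t)=0$ otherwise. We assume $0<h\le 1/N$ throughout. A solution \emph{flocks} if all $x_i-x_j$ stay bounded and all $v_i-v_j$ tend to zero. Flocking is \emph{unconditional} if it occurs for all initial data.

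For all-to-all coupling, the threshold for unconditional flocking is $\beta=1/2$, whatever the size of the flock \cite{CS}. Ha and Liu \cite{HL} included the endpoint in continuous time, by an argument that applies to non-increasing weights with a non-integrable tail. The threshold $1/2$ persists under a fixed hierarchy \cite{Shen,CD09}, and for fixed reversible or scrambling digraphs \cite{Cot}. It is also known for closest-neighbor interactions in which each agent responds to about half of the flock or more \cite{CD16}. For sparser closest-neighbor graphs, conditions on the initial data were given in \cite{CD16,Mar}.

Under general rooted topologies the available exponents are much smaller. For a fixed root they deteriorate with the depth of the digraph \cite{LX,DQ}, as they still do in the recent work \cite{CCP}. Under joint rooted leadership over periods of length $T_0$, the condition is $2\beta NT_0<1$ \cite{LHX}. Li and Ha \cite{LH}, motivated by migrating birds that take turns at the front, allowed the leader itself to alternate. Using the consensus estimates of \cite{CMA}, they proved unconditional flocking for $2\beta(N-1)^2<1$. Cucker and Dong \cite{CD19} relaxed this to $2\beta(N-1)<1$, and the result for random switching in \cite{DHJK} has a restriction of the same kind. For a large flock, these conditions allow almost no decay of the weights.

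We recover the threshold $1/2$ under a structural hypothesis, \emph{local leadership} (Definitions \ref{def:local} and \ref{def:alt}). It places no restriction on who leads, on the length of a term, or on the order of succession. The main result, Theorem \ref{thm:main}, gives exponential flocking for all initial data when $\beta\le1/2$. In particular it covers the following situations.
\begin{enumerate}
\item The agents are ranked anew at each step, in any manner, and every follower responds to its nearest superior and possibly to others. An example is the autonomous rule ``follow the nearest bird ahead of you''. It uses $N-1$ links and needs no connectivity assumption.
\item Each agent responds to some number of its closest neighbors, or to all agents within some radius. The numbers and radii may depend on the agent and on time, and the digraphs are jointly rooted over periods of a fixed length.
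\item The agents interact reciprocally on a fixed connected network, except that the current leader responds to nobody.
\item The digraphs are arbitrary rooted subgraphs of a fixed undirected tree.
\end{enumerate}
To our knowledge, no size-independent range of exponents was known for any of these four classes as a whole. For $\beta>1/2$, local leadership gives flocking when the velocity diameter is at most a small multiple of $D^{1-2\beta}$, where $D\ge1$ measures the initial size of the flock. The power $1-2\beta$ is optimal. We do not treat arbitrary rooted switching, and for that class we do not improve on \cite{CD19}.

The usual estimates, such as those of \cite{CMA,AB}, propagate the influence of a root one arc at a time and lose a factor $\min\psi_{ij}$ at each arc. Momentum conservation and the cut-balance method of \cite{HT} are not available, since a leader does not respond to its followers. Our argument rests on a different observation. The reciprocal weights $1/\psi_{ij}$ are Lipschitz functions of the positions exactly when $\beta\le1/2$. A link therefore keeps its order of magnitude during a fixed fraction of the time it needs to act. We use this in an induction over clusters of all sizes, together with Pliss's lemma \cite{Pl}, which selects times after which one ranking recurs with positive frequency on every time scale. The outcome is a contraction rate that is \emph{linear} in $\min\psi_{ij}$. Some regularity of the weight is indispensable: Theorem \ref{thm:tail} shows that the non-integrable tail criterion fails for three agents with alternating leaders.

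Section II defines local leadership and proves the consensus estimate. Section III applies it to \eqref{model}. Section IV contains the examples and the counterexample, and Section V concludes.

{\bf Notation:} For $v\in(\mathbb R^d)^N$ we write $\diam v=\max_{i,j}|v_i-v_j|$. The indicator vector of $S\subset\V$ is $\one_S$, and $|S|$ is the cardinality of $S$. Inequalities between vectors are entrywise. Time intervals consist of integers.

\section{Preliminaries}
\subsection{Flocks with alternating leaders}
An arc $(j,i)$, or $j\to i$, of a digraph on $\V$ means that $i$ responds to $j$. A digraph is \emph{rooted} at $r$ if it has a path from $r$ to every other vertex. We fix a digraph $\Hn$, the \emph{network}, that contains every $\G(t)$. The complete digraph is always a possible choice.

For a configuration $x$ and $i\neq j$, define the \emph{length}
\[ \ell_{ij}=(1+|x_i-x_j|^2)^{1/2}, \]
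so that $\psi_{ij}=\ell_{ij}^{-2\beta}$. Lengths are at least $1$ and satisfy the triangle inequality. Define the \emph{bottleneck} $b_{ij}$ as the minimum, over all paths from $j$ to $i$ in $\Hn$, of the largest length of an arc of the path. If there is no such path, put $b_{ij}=\infty$. Concatenating paths gives
\begin{equation}\label{ultra}
b_{ik}\le\max\{b_{ij},b_{jk}\}\qquad\text{for distinct }i,j,k .
\end{equation}

A \emph{ranking} is a function $\kappa:\V\to\mathbb R$ with a unique maximizer, called the \emph{leader}. The other agents are \emph{followers}, and ties between them are allowed. We call $p$ a \emph{superior} of $i$ if $\kappa(p)>\kappa(i)$.

\begin{definition}\label{def:local}
Let $K\ge1$. A digraph $\G\subset\Hn$ is \emph{$K$-local at $x$} if there is a ranking in which every follower $i$ responds in $\G$ to some superior $j$ such that
\[ \ell_{ij}\le K\,b_{pi}\qquad\text{for every superior $p$ of $i$}. \]
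\end{definition}

Thus a follower cannot have a much stronger route to its superiors than the link by which it is led. A $K$-local digraph is rooted at its leader. It may contain any further arcs of $\Hn$.

Fix an integer $T_0\ge1$. The $u$-th \emph{block}, $u=1,2,\dots$, is the time interval $[(u-1)T_0,uT_0)$. We call it \emph{good} if the union of the digraphs $\G(t)$ over the block is $K$-local at $x((u-1)T_0)$.

\begin{definition}\label{def:alt}
A solution of \eqref{model} is under \emph{local leadership} with parameters $(K,T_0,\theta)$, where $0<\theta\le1$, if for every $n$ at least $\lfloor\theta n\rfloor$ of the first $n$ blocks are good.
\end{definition}

Such a $\theta$ exists exactly when the good blocks have positive lower density. Different good blocks may have unrelated rankings and leaders. In the other blocks, the $\G(t)$ are arbitrary subgraphs of $\Hn$. The digraphs may depend on the state. The basic case is $T_0=\theta=1$, in which every $\G(t)$ is $K$-local at $x(t)$.

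\subsection{Consensus estimates}
This subsection concerns only matrices. Let $F(1),\dots,F(T)$ be stochastic $N\times N$ matrices, and put
\[ \Phi(t,s)=F(t)\cdots F(s+1),\qquad \Phi(s,s)=Id . \]
We are also given positive numbers $\tau_{ij}(u)$ for $i\ne j$ and $1\le u\le T$. One should think of $\tau_{ij}$ as the time that $j$ needs to influence $i$. For disjoint $S,S'\subset\V$, write
\[ \tau(S,S';u)=\min\{\tau_{ij}(u):i\in S,\ j\in S'\},\qquad \min\emptyset=\infty . \]
The hypotheses involve a constant $\Lambda\ge2$.
\begin{enumerate}
\item[(H1)] $\tau_{ik}(u)\le\max\{\tau_{ij}(u),\tau_{jk}(u)\}$ for distinct $i,j,k$. Moreover, $|\tau_{ij}(u)-\tau_{ij}(u')|\le\Lambda|u-u'|$ and $\tau_{ij}(u)\le\Lambda T$.
\item[(H2)] $F_{ii}(u)\ge1/\Lambda$, and $F_{ij}(u)\le\Lambda/\tau_{ij}(u)$ for $i\ne j$.
\item[(H3)] For at least $T/\Lambda$ values of $u$ there is a ranking, depending on $u$, in which every follower $i$ has a superior $j$ such that
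\[ \tau_{ij}(u)\le\Lambda\tau_{pi}(u),\qquad F_{ij}(u)\ge\frac1{\Lambda\tau_{pi}(u)}\qquad\text{for every superior $p$ of $i$}. \]
\end{enumerate}

\begin{proposition}\label{prop:lin}
There are $T_*\ge 1$ and $c\in(0,1/2]$, depending only on $N$ and $\Lambda$, such that (H1)--(H3) and $T\ge T_*$ imply
\[ \diam(\Phi(T,0)v)\le(1-c)\diam v\qquad\text{for all }v\in(\mathbb R^d)^N . \]
\end{proposition}

\begin{remark}
Rootedness cannot replace (H3). Take $N=4$, $T\ge4$, and a constant matrix whose nonzero off-diagonal entries are $F_{21}=F_{32}=F_{43}=1/T$ and $F_{24}=1/4$. Its digraph is rooted at $1$, and (H1), (H2) hold with $\tau_{24}=1$ and all other $\tau_{ij}=T$. Starting from $w(0)=(1,0,0,0)^\top$, induction gives $w_3(t),w_4(t)\le4t/T^2$ and $w_2(t)\le4t/T^2+4/T$. Hence $\diam w(T)\ge1-4/T$. Agent $2$ receives the signal of the leader, but its subordinate $4$ erases it.
\end{remark}

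The proof shows that local leadership prevents this erasure on all scales. We need two elementary lemmas. The first is a form of Pliss's lemma \cite{Pl}.

\begin{lemma}\label{lem:pliss}
Let $\eta>0$ and $E\subset[1,T]$ with $|E|\ge2\eta T$. Let $E'$ be the set of $s\in E$ such that $|E\cap[s,t]|\ge\eta(t-s+1)$ for all $t\in[s,T]$. Then $|E'|\ge\eta T$.
\end{lemma}
\begin{IEEEproof}
Each point of $E\setminus E'$ is the left end of an interval in which $E$ has density less than $\eta$. Choose such an interval at the first point of $E\setminus E'$, then at the first point not yet covered, and so on. These intervals are disjoint and cover $E\setminus E'$. Hence $|E\setminus E'|\le\eta T$.
\end{IEEEproof}

For $C\subset\V$, let $F^C(u)$ be $F(u)$ with its rows indexed by $C$ replaced by those of the identity. Let $\Phi^C$ denote the corresponding products. The second lemma says that small inputs add up if each of them is retained.

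\begin{lemma}\label{lem:trans}
Let $C,W\subset\V$ be disjoint, let $\Gamma\subset(s,t]$, and let $\varepsilon,\gamma,a>0$. Suppose that
\[ F(u)\one_C\ge\varepsilon\one_W,\qquad \Phi^C(t,u)\one_{C\cup W}\ge\gamma\one_W\qquad\text{for all }u\in\Gamma . \]
If $w(u)=\Phi(u,s)w(s)$ satisfies $w(u)\ge a\one_C$ for all $u\in[s,t]$, then
\[ w(t)\ge\frac{a\gamma}2\min\{1,\varepsilon|\Gamma|\}\,\one_W . \]
\end{lemma}
\begin{IEEEproof}
By induction on $u$ we have $w(u)\ge a\,\Phi^C(u,s)\one_C$. Indeed, on $C$ the right side equals $a$, and outside $C$ the two recursions use the same rows.

Fix $i\in W$ and put $g(u)=(\Phi^C(t,u)\one_C)_i$. Since $F^C(u)\one_C\ge\one_C$, the function $g$ is non-increasing. For $u\in\Gamma$ we have $F^C(u)\one_C\ge\one_C+\varepsilon\one_W$, and so
\[ g(u-1)-g(u)\ge\varepsilon\,(\Phi^C(t,u)\one_W)_i\ge\varepsilon(\gamma-g(u))\ge\varepsilon(\gamma-g(s)). \]
Summing over $\Gamma$ gives $g(s)\ge\varepsilon|\Gamma|(\gamma-g(s))$. Thus $g(s)\ge\gamma\varepsilon|\Gamma|/(1+\varepsilon|\Gamma|)$, which proves the lemma.
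\end{IEEEproof}

Now assume (H1)--(H3). We make three preparations.

\emph{Levels.} Fix $u$ as in (H3). For a follower $i$, let $\sigma_i$ be the minimum of $\tau_{pi}(u)$ over its superiors $p$. Group the followers according to the pair $(\kappa(i),\sigma_i)$. Order the groups by decreasing $\kappa$ and, for equal $\kappa$, by increasing $\sigma_i$. This gives an ordered partition $\Lv_0,\Lv_1,\dots$ of $\V$, in which $\Lv_0$ consists of the leader. Write $\Lv_{<k}=\Lv_0\cup\dots\cup\Lv_{k-1}$.

We claim that $\tau_{pi}(u)\ge\sigma_i$ whenever $i\in\Lv_k$ and $p\in\Lv_{<k}$. This is clear if $p$ is a superior of $i$. Otherwise $\kappa(p)=\kappa(i)$ and $\sigma_p<\sigma_i$. Choose a superior $q$ of $p$ with $\tau_{qp}(u)=\sigma_p$. Then $\sigma_i\le\tau_{qi}(u)\le\max\{\sigma_p,\tau_{pi}(u)\}$, and the claim follows. Therefore $\tau(\Lv_{<k},\Lv_k;u)=\sigma_i$ for all $i\in\Lv_k$. By (H3), each $i\in\Lv_k$ with $k\ge1$ has some $j\in\Lv_{<k}$ such that
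\begin{equation}\label{led}
\tau_{ij}(u)\le\Lambda\,\tau(\Lv_{<k},\Lv_k;u),\qquad F_{ij}(u)\ge\frac1{\Lambda\,\tau(\Lv_{<k},\Lv_k;u)} .
\end{equation}
There are at most $N^N$ ordered partitions. So one of them, which we now fix, satisfies \eqref{led} for all $u$ in a set $A_0$ with $|A_0|\ge\theta_0T$, where $\theta_0=1/(\Lambda N^N)$.

\emph{Times.} Put $\theta_m=2^{-m}\theta_0$. Repeated use of Lemma \ref{lem:pliss} gives sets $A_0\supset A_1\supset\dots\supset A_N$ with $|A_m|\ge\theta_mT$ and, for $m\ge1$,
\begin{equation}\label{dense}
|A_{m-1}\cap(s,s+n]|\ge\theta_mn-1\ge\frac{\theta_mn}2\qquad\text{if } s\in A_m,\quad \frac2{\theta_m}\le n\le T-s .
\end{equation}

\emph{Short scales.} Put
\[ M_m=\Lambda(4\Lambda)^m,\qquad B=2M_N\lceil2/\theta_N\rceil,\qquad \Lambda'=\Lambda+B, \]
and replace every $\tau_{ij}$ by $\tau_{ij}+B$. The first two inequalities of (H1) and both inequalities of \eqref{led} remain true. We now have $B\le\tau_{ij}\le\Lambda'T$. Since $F_{ij}\le1$, we also have
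\begin{equation}\label{upper}
F_{ii}(u)\ge1/\Lambda,\qquad F_{ij}(u)\le\Lambda'/\tau_{ij}(u)\quad(i\ne j).
\end{equation}

From now on the $\tau_{ij}$, the levels and the sets $A_m$ are fixed. Define
\[ c_0=\Lambda^{-2N\Lambda'},\qquad c_m=\frac{\theta_m}{8M_m}\,c_{m-1}^3 . \]
The next lemma is the main step. It says that the top levels of a nearly isolated group retain a fixed part of their value, however strong the links inside the group are. In it, the matrices are allowed to vary.

\begin{lemma}\label{lem:key}
Let $0\le m\le N$. Let $U\subset\V$, and let $C=U\cap\Lv_{<k}$ for some $k$, with $C\ne\emptyset$ and $|U\setminus C|\le m$. Let $s\in A_m$ and $t\in[s,T]$ satisfy
\begin{equation}\label{iso}
\tau(U,\V\setminus U;u)\ge M_m(t-s)\qquad\text{for all }u\in[s,t].
\end{equation}
Let $F(1),\dots,F(T)$ be any stochastic matrices that satisfy \eqref{upper}, and such that for every $u\in A_0$ each $i\in U\setminus C$ has some $j$ in an earlier level satisfying \eqref{led}. Then
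\[ \Phi(t,s)\one_C\ge c_m\one_C . \]
\end{lemma}
\begin{IEEEproof}
We may assume $t>s$. First suppose that $U=C$, and put $y=N\Lambda'/(t-s)$. By \eqref{upper} and \eqref{iso}, for $u\in(s,t]$,
\[ F(u)\one_C\ge\max\{1/\Lambda,\,1-y\}\one_C\ge\Lambda^{-2y}\one_C . \]
The last inequality is clear for $y\ge1/2$. For $y\le1/2$ it follows from $\Lambda^{-2y}\le4^{-y}\le1-y$. Multiplying gives $\Phi(t,s)\one_C\ge c_0\one_C$. This settles the case $U=C$, and with it the case $m=0$.

Now let $U\ne C$, and assume the lemma for $m-1$. Choose $k$ so that $\Lv_k$ is the first level that meets $U\setminus C$. Then $C=U\cap\Lv_{<k}$. Put
\[ W=U\cap\Lv_k,\qquad \sigma=\tau(C,W;s),\qquad n=\Big\lfloor\frac\sigma{2M_{m-1}}\Big\rfloor,\qquad t'=\min\{t,s+n\}. \]
Since $\sigma\ge B$, we have $n\ge2/\theta_m$ and $n\ge\sigma/(4M_{m-1})$. On $[s,t']$, every $\tau_{ij}$ differs from its value at $s$ by at most $\Lambda n\le\sigma/2$. Let $w(u)=\Phi(u,s)\one_C$.

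\emph{Step 1: $C$ retains its value until $t'$.} Let
\[ U'=C\cup\{i\in U\setminus C:\ \tau(C,\{i\};s)<\sigma\}. \]
This set is disjoint from $W$, so $|U'\setminus C|\le m-1$. Also $C=U'\cap\Lv_{<k}$.

Let $q\in U'$ and $i\in U\setminus U'$. We claim that $\tau_{qi}(s)\ge\sigma$. For $q\in C$ this holds by the definition of $U'$. Otherwise there is $p\in C$ with $\tau_{pq}(s)<\sigma$, and the claim follows from $\sigma\le\tau_{pi}(s)\le\max\{\tau_{pq}(s),\tau_{qi}(s)\}$. Hence $\tau_{qi}(u)\ge\sigma/2\ge M_{m-1}(t'-s)$ for $u\in[s,t']$.

Together with \eqref{iso}, this allows us to apply the induction hypothesis to $C\subset U'$ on every $[s,u]\subset[s,t']$. We obtain
\begin{equation}\label{step1}
w(u)\ge c_{m-1}\one_C\qquad\text{for }u\in[s,t'].
\end{equation}
If $t'=t$, we are done. So assume that $t'=s+n<t$. Then $\sigma<2M_{m-1}(t-s)$.

\emph{Step 2: $C$ passes its value to $W$.} Let $\Gamma=A_{m-1}\cap(s,t']$. By \eqref{dense},
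\[ |\Gamma|\ge\frac{\theta_m\sigma}{8M_{m-1}}>0 . \]
Let $t''=\max\Gamma$. Take $u\in\Gamma$ and $i\in W$, and let $j\in\Lv_{<k}$ be as in \eqref{led}. Since $\tau(\Lv_{<k},\Lv_k;u)\le\tau(C,W;u)\le2\sigma$, we have
\[ F_{ij}(u)\ge\frac1{2\Lambda\sigma},\qquad \tau_{ij}(u)\le2\Lambda\sigma<M_m(t-s). \]
By \eqref{iso}, the second inequality forces $j\in U$, and hence $j\in C$. Thus $F(u)\one_C\ge\varepsilon\one_W$ with $\varepsilon=1/(2\Lambda\sigma)$. Note that $\varepsilon|\Gamma|\ge\theta_m/(4M_m)$.

The matrices $F^C$ satisfy \eqref{upper}, and their rows outside $C$ are those of $F$. So the induction hypothesis applies to $F^C$ and the sets $C\cup W\subset U$, on $[u,t'']$ for each $u\in\Gamma$. It gives $\Phi^C(t'',u)\one_{C\cup W}\ge c_{m-1}\one_{C\cup W}$. Lemma \ref{lem:trans} on $[s,t'']$ and \eqref{step1} now yield
\[ w(t'')\ge\frac{\theta_m}{8M_m}\,c_{m-1}^2\,\one_{C\cup W}. \]

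\emph{Step 3: $C\cup W$ retains its value until $t$.} Since $t''\in A_{m-1}$, the induction hypothesis applies to $F$ and the sets $C\cup W\subset U$ on $[t'',t]$. Hence $w(t)\ge c_m\one_{C\cup W}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lin}]
Take $T_*=N/\theta_N$. Then $g=\lfloor|A_N|/N\rfloor$ satisfies $g\ge1$ and $g\ge\theta_NT/(2N)$. Choose $s_0<s_1<\dots<s_{N-1}$ in $A_N$ so that each $(s_{k-1},s_k]$ contains $g$ points of $A_N$. Let $\Lv_0=\{r\}$ and $w(u)=\Phi(u,s_0)\one_{\{r\}}$. We show that for each level $\Lv_k$,
\[ w(u)\ge a_k\one_{\Lv_{<k+1}}\quad\text{for }u\in[s_k,T],\qquad a_k=c_N\Big(\frac{c_N\theta_N}{4N\Lambda\Lambda'}\Big)^k . \]
For $k=0$ this is Lemma \ref{lem:key} with $U=\V$, in which case \eqref{iso} is void. To pass from $k-1$ to $k$, apply Lemma \ref{lem:trans} on $[s_{k-1},u]$ with
\[ C=\Lv_{<k},\quad W=\Lv_k,\quad \Gamma=A_N\cap(s_{k-1},s_k],\quad \varepsilon=\frac1{\Lambda\Lambda'T},\quad \gamma=c_N . \]
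Its first hypothesis follows from \eqref{led}. Its second follows from Lemma \ref{lem:key}, applied to $F^C$ and $C\cup W\subset\V$.

So every entry in column $r$ of $\Phi(T,s_0)$ is at least $c:=a_{N-1}\le1/2$. Hence $\Phi(T,s_0)$ is a convex combination, with coefficients $c$ and $1-c$, of a stochastic matrix with equal rows and another stochastic matrix. Stochastic matrices do not increase diameters, and the result follows.
\end{IEEEproof}

\section{Flocking analysis}
\subsection{The flocking matrix}
The velocity equation in \eqref{model} reads $v(t+1)=P(t)v(t)$. The flocking matrix $P(t)$ has off-diagonal entries $h\chi_{ij}(t)\psi_{ij}(t)$ and row sums $1$. As $h\le1/N$, it is stochastic, with diagonal entries at least $1/N$. Put
\[ D(t)=\max_{i\ne j}\ell_{ij}(t),\qquad V(t)=\diam v(t),\qquad \rho_{ij}(t)=\frac1{\psi_{ij}(t)}=\ell_{ij}(t)^{2\beta}. \]
Then $V$ is non-increasing, and
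\begin{equation}\label{move}
|\ell_{ij}(t+1)-\ell_{ij}(t)|\le hV(t).
\end{equation}
We say that the solution is \emph{$L$-regular} on a time interval if every $\rho_{ij}$ is $L$-Lipschitz there.

\subsection{Basic estimates}
\begin{proposition}\label{prop:window}
Let $L\ge0$ and $\lambda\ge1$. There are $T_*\ge1$ and $c\in(0,1/2]$, depending only on $N,h,\beta,K,T_0,L,\lambda$, with the following property. Consider $T\ge T_*$ consecutive blocks, at least $T/\lambda$ of which are good. Suppose that on their union the solution is $L$-regular and $D^{2\beta}\le\lambda T$. Then over these blocks $V$ is multiplied by at most $1-c$.
\end{proposition}
\begin{IEEEproof}
Number the blocks $1,\dots,T$. Let $F(u)$ be the product of the flocking matrices in block $u$. Put
\[ \tau_{ij}(u)=\min\{b_{ij},D\}^{2\beta},\qquad Q=1+LT_0,\qquad \Lambda=\max\{\lambda,\ N^{T_0}QK^{2\beta}/h\}. \]
All lengths, bottlenecks and $\rho_{ij}$ in this proof are evaluated at the start of block $u$. Within a block, each reciprocal weight changes by a factor of at most $Q$, because it is at least $1$. We check (H1)--(H3).

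The first inequality in (H1) follows from \eqref{ultra}. Each $\tau_{ij}$ is obtained from the reciprocal weights by a fixed sequence of minima and maxima, so it is $LT_0$-Lipschitz in $u$. Also $\tau_{ij}\le D^{2\beta}\le\lambda T$.

Clearly $F_{ii}(u)\ge N^{-T_0}$. For $i\ne j$, the entry $F_{ij}(u)$ is a sum of at most $N^{T_0}$ products. Each nonzero product corresponds to a walk from $j$ to $i$ in $\Hn$, possibly with pauses. The walk uses an arc of length at least $b_{ij}$, and the corresponding factor is at most $Q/\tau_{ij}(u)$. This gives (H2).

Finally, let block $u$ be good. Let $i$ be a follower, $j$ the superior from Definition \ref{def:local}, and $p$ any superior of $i$. Since $(j,i)$ is an arc of $\Hn$, and $\ell_{ij}\le K\min\{b_{pi},D\}$, we have
\[ \tau_{ij}(u)\le\rho_{ij}\le K^{2\beta}\tau_{pi}(u). \]
The arc $(j,i)$ is present at some step of the block, so $F_{ij}(u)\ge N^{-T_0}h/(Q\rho_{ij})$. This gives (H3), and Proposition \ref{prop:lin} applies.
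\end{IEEEproof}

\begin{proposition}\label{prop:decay}
Consider a solution under local leadership with parameters $(K,T_0,\theta)$. Suppose that on $[0,t]$ it is $L$-regular and $D^{2\beta}\le R$. Then
\[ V(t)\le2V(0)\,e^{-\mu t/R}, \]
where $\mu>0$ depends only on $N,h,\beta,K,T_0,\theta,L$.
\end{proposition}
\begin{IEEEproof}
Take $T_*$ and $c$ from Proposition \ref{prop:window} with $\lambda=4/\theta$. Note that $R\ge1$, and put
\[ T=\lceil R\max\{T_*,\lambda\}\rceil,\qquad q=\lfloor t/(TT_0)\rfloor . \]
Divide the first $qT$ blocks into $q$ windows of $T$ blocks. Let $g$ be the number of windows that contain at least $\theta T/4$ good blocks. If $q\ge1$, counting good blocks gives
\[ gT+\frac{q\theta T}4\ge\theta qT-1\ge\frac{3\theta qT}4 . \]
So in all cases $g\ge\theta q/2$, and $V(t)\le(1-c)^{\theta q/2}V(0)$. Now use $q\ge t/(TT_0)-1$, $c\le1/2$ and $T\le2R\max\{T_*,\lambda\}$.
\end{IEEEproof}

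\subsection{Flocking behavior}
\begin{theorem}\label{thm:main}
Let $N\ge2$, $d\ge1$ and $0<h\le1/N$. Consider a solution of \eqref{model} under local leadership with parameters $(K,T_0,\theta)$. Assume one of the following:
\begin{enumerate}
\item $0\le\beta\le1/2$;
\item $\beta>1/2$ and $V(0)\le\varepsilon_0D(0)^{1-2\beta}$, where $\varepsilon_0>0$ is a constant depending only on $N,h,\beta,K,T_0,\theta$.
\end{enumerate}
Then the solution flocks. More precisely,
\[ D(t)\le B_0,\qquad V(t)\le2V(0)e^{-\mu_0t}\qquad\text{for all }t, \]
where $B_0,\mu_0>0$ depend only on $N,h,\beta,K,T_0,\theta,D(0),V(0)$. The relative positions converge, and the velocities have a common limit.
\end{theorem}
\begin{IEEEproof}
It suffices to prove that the solution is $L$-regular on $[0,\infty)$ and that $D\le B_0$, with constants of the stated kind. Proposition \ref{prop:decay} then gives the decay of $V$. The remaining assertions follow because $V$ is summable.

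\emph{Case 1.} The map $z\mapsto z^{2\beta}$ is $1$-Lipschitz on $[1,\infty)$. By \eqref{move}, the solution is $L$-regular with $L=hV(0)$, and
\[ D(t)^{2\beta}\le D(t)\le D(0)+Lt . \]
Put $\nu=\lceil3/\theta\rceil$ and $\lambda=\max\{\nu,D(0)+2LT_0\}$. Take the corresponding $T_*$ and $c$ from Proposition \ref{prop:window}, and let $n_k=\lceil T_*\rceil\nu^k$.

There are $T=(\nu-1)n_k\ge T_*$ blocks with indices in $(n_k,n_{k+1}]$. At least $\lfloor\theta\nu n_k\rfloor-n_k\ge2n_k\ge T/\lambda$ of them are good. On these blocks $D^{2\beta}\le D(0)+LT_0\nu n_k\le\lambda T$. Hence $V(n_kT_0)\le(1-c)^kV(0)$. Therefore, for some $\gamma\in(0,1)$ and constants $C_1,C_2$,
\[ V(t)\le C_1(1+t)^{-\gamma},\qquad D(t)\le C_2(1+t)^{1-\gamma}. \]
Proposition \ref{prop:decay} on $[0,t]$, with $R=C_2(1+t)^{1-\gamma}$, now gives
\[ V(t)\le2V(0)\exp\Big(-\frac{\mu t}{C_2(1+t)^{1-\gamma}}\Big). \]
The right side is summable, so $D$ is bounded by \eqref{move}.

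\emph{Case 2.} We use the self-bounding argument of Cucker and Smale \cite{CS}. Let $\mu$ be the constant of Proposition \ref{prop:decay} for $L=1$, and choose $\varepsilon_0$ so that
\[ 4^\beta\varepsilon_0\max\{\beta,\,2+2/\mu\}\le1 . \]
Suppose that $D\le2D(0)$ on $[0,t]$. There the reciprocal weights have Lipschitz constant at most $2\beta(2D(0))^{2\beta-1}hV(0)\le1$. With $R=(2D(0))^{2\beta}$, Proposition \ref{prop:decay} gives
\[ D(t+1)\le D(0)+2hV(0)\sum_{s=0}^te^{-\mu s/R}\le D(0)+2V(0)R\Big(1+\frac1\mu\Big)\le2D(0). \]
By induction, $D\le2D(0)$ and the solution is $1$-regular for all time.
\end{IEEEproof}

Neither the exponent $1/2$ nor the power $1-2\beta$ can be improved.

\begin{proposition}\label{prop:sharp}
Let $\beta>1/2$ and $X\ge4$. There are initial data with $\diam x(0)=X$ and $V(0)=8NX^{1-2\beta}/(2\beta-1)$ that do not flock under any sequence of digraphs.
\end{proposition}
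\begin{IEEEproof}
Work on a line. Put agent $1$ at $X$ with velocity $V(0)$, and all other agents at rest at the origin. Let $g=v_1-\max_{j\ne1}v_j$. Suppose that $g\ge V(0)/2$ on $[0,t]$. Then $x_1(s)-x_j(s)\ge X+hsV(0)/2$ for $j\ne1$ and $s\le t$. Hence
\[ V(0)-g(t+1)\le NV(0)\sum_{s\ge0}h\Big(X+\frac{hsV(0)}2\Big)^{-2\beta}\le NV(0)\Big(hX^{-2\beta}+\frac1{4N}\Big)\le\frac{V(0)}2 . \]
So $g\ge V(0)/2$ for all time.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:main} also holds for the continuous-time model with measurable switching, if the digraph of a block is formed by the arcs that are present for a total time of at least $h$ in it. Let $F(u)$ be the transition matrix over the block. It equals $e^{-NT_0}$ times the transition matrix of a linear system with coefficients in $[0,N]$. The Peano--Baker series of that system gives $F_{ii}\ge e^{-NT_0}$ and $F_{ij}\le e^{N^2T_0}Q/\tau_{ij}$. It also gives $F_{ij}\ge e^{-NT_0}h/(Q\rho_{ij})$ for the arcs of the block. These are the only bounds on $F(u)$ used in Proposition \ref{prop:window}. In the rest of the proof, sums over time become integrals.
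\end{remark}

\section{Examples}
\subsection{Local leaderships}
\begin{proposition}\label{prop:ex}
In each of the following cases, $\G\subset\Hn$ is $K$-local at $x$.
\begin{enumerate}
\item[(a)] For some ranking, every follower responds to one of the superiors nearest to it. Here $K=N-1$.
\item[(b)] $\G$ is rooted, and there is $\omega\ge1$ such that if $i$ responds to $j$, then $i$ responds to every $p\ne i$ with $\omega\ell_{ip}<\ell_{ij}$. Here $K=(1+\omega)^N$.
\item[(c)] $\Hn$ is symmetric and connected, and for some $r$, $\G$ contains all arcs of $\Hn$ except possibly those entering $r$. Here $K=1$.
\item[(d)] $\Hn$ is a tree with both orientations of each edge, and $\G$ is rooted. Here $K=1$.
\item[(e)] $\Hn$ is acyclic and $\G$ is rooted. Here $K=1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) If $j$ is a nearest superior of $i$ and $p$ is any superior, the triangle inequality gives $\ell_{ij}\le\ell_{ip}\le(N-1)b_{pi}$.

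For (b) and (c) we use a criterion. Suppose that every nonempty $S\subset\V\setminus\{r\}$ is entered by an arc of $\G$ whose length is at most $K$ times that of each arc of $\Hn$ leaving $S$. Then $\G$ is $K$-local. To see this, rank $r$ first. Repeatedly take $S$ to be the set of unranked agents, and give the next rank to the head $i$ of such an arc. Every path from $i$ to a superior must leave $S$, so Definition \ref{def:local} holds.

(b) Let $r$ be a root, and let $i_0\in S$ and $p\notin S$ minimize $\ell_{i_0p}$. Trace a path from $r$ to $i_0$ backwards until it first leaves $S$. This gives $i_0,\dots,i_{n-1}\in S$ and $i_n\notin S$, where $n<N$ and $i_k$ responds to $i_{k+1}$. As long as $\ell_{i_ki_{k+1}}\le\omega\ell_{i_kp}$, the length to $p$ grows by a factor of at most $1+\omega$ at each step. If this inequality first fails at $k$, then $i_k$ responds to $p$, and we take the arc $(p,i_k)$. If it never fails, we take $(i_n,i_{n-1})$. In both cases the arc enters $S$ and has length at most $(1+\omega)^N\ell_{i_0p}$.

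(c) The reverse of a shortest arc of $\Hn$ leaving $S$ belongs to $\G$.

(d) Rank the agents by minus their graph distance from a root of $\G$. Each follower responds to its parent, and every path from it to a superior uses the edge to that parent.

(e) Rank the agents in a topological order of $\Hn$. The root comes first, each follower responds to a superior, and $b_{pi}=\infty$ for every superior $p$ of $i$.
\end{IEEEproof}

Case (e) is the fixed hierarchy of \cite{Shen,CD09}. Case (a), with all followers tied, contains the alternating stars simulated in \cite{LH}. Call a digraph \emph{distance-based} at $x$ if an agent that responds to $j$ also responds to all other agents strictly closer than $j$. This includes the topological interactions observed in starlings \cite{Bal}, as well as interaction radii that vary from agent to agent.

\begin{corollary}\label{cor}
Let $0\le\beta\le1/2$ and $0<h\le1/N$. A solution of \eqref{model} flocks exponentially fast, whatever its initial data and its sequence of leaders, in each of the following situations.
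\begin{enumerate}
\item On a set of steps of positive lower density, every follower responds to a nearest superior in some ranking, which may depend on the step.
\item Every $\G(t)$ is distance-based at $x(t)$, and for some $T_0$ the blocks with a rooted union have positive lower density.
\item All $\G(t)$ lie in one connected symmetric network. On a set of steps of positive lower density, all arcs of the network are present except possibly those entering one agent.
\item All $\G(t)$ lie in one undirected tree, and for some $T_0$ the blocks with a rooted union have positive lower density.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In situations 1, 3 and 4, use cases (a), (c) and (d). In situation 2, lengths change within a block by a factor of at most $1+hT_0V(0)$. So a rooted union satisfies (b) at the start of its block, with $\omega=(1+hT_0V(0))^2$. In all situations Theorem \ref{thm:main} applies.
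\end{IEEEproof}

For instance, rank the agents by $\langle x_i(t),e(t)\rangle$ for arbitrary directions $e(t)$, and break ties by label. Let every agent respond to the nearest agent ahead of it. The front agent then leads until it is overtaken or the direction changes. Rank is related to position in this way in pigeon flocks, where leaders tend to fly in front \cite{Nagy}. By Corollary \ref{cor} and Proposition \ref{prop:sharp}, this model flocks unconditionally if and only if $\beta\le1/2$.

\subsection{A non-integrable weight for which alternation prevents flocking}
We now replace the weights in \eqref{model} by $\psi(|x_i-x_j|)$. Let $\G_+$ be the chain $3\to2\to1$ and $\G_-$ the chain $1\to2\to3$. Both are $1$-local at every configuration, by Proposition \ref{prop:ex}(d).

\begin{theorem}\label{thm:tail}
Let $N=3$, $d=1$ and $0<h\le1/3$. There is a smooth non-increasing function $\psi:[0,\infty)\to(0,1]$ with $\int_0^\infty\psi=\infty$ such that:
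\begin{enumerate}
\item under either $\G_+$ or $\G_-$ kept fixed, every solution flocks;
\item for some initial data and some alternation of $\G_+$ and $\G_-$, we have $x_1<x_2<x_3$ and $v_3-v_1\ge7/8$ for all time.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $y=x_2-x_1$, $z=x_3-x_2$, $p=v_2-v_1$ and $q=v_3-v_2$. Let $\Delta$ denote the forward difference, so that $\Delta y=hp$ and $\Delta z=hq$. Then
\begin{align*}
\G_+:&\quad \Delta p=\psi(|z|)\Delta z-\psi(|y|)\Delta y, & \Delta q&=-\psi(|z|)\Delta z,\\
\G_-:&\quad \Delta p=-\psi(|y|)\Delta y, & \Delta q&=\psi(|y|)\Delta y-\psi(|z|)\Delta z .
\end{align*}

Assertion 1 holds for every non-increasing, non-integrable $\psi$ with values in $(0,1]$. Under $\G_-$, summing the changes of $|p|$ and $|q|$ gives
\[ \sum_t\psi(|y|)|\Delta y|\le|p(0)|,\qquad \sum_t\psi(|z|)|\Delta z|\le|p(0)|+|q(0)| . \]
By monotonicity, the first sum is at least the integral of $\psi$ from $|y(0)|$ to $|y(0)|+\sum|\Delta y|$. So $\sum|\Delta y|<\infty$, and likewise $\sum|\Delta z|<\infty$. The case of $\G_+$ is symmetric.

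For assertion 2, take $y(0)=z(0)=1$, $p(0)=1/30$ and $q(0)=29/30$. Then $p$ and $q$ stay positive and $p+q$ decreases. Hence $y$ and $z$ increase and are at most $1+t$. We construct a step function $\psi$ and the switching in stages. We assume for now that $q\ge1/2$ at all times reached so far, and verify this at the end.

Put $\eta_n=1/(20n)$, $t_0=R_0=0$ and $\delta_n=p(t_n)$. Stage $n\ge1$ starts at time $t_{n-1}$, with
\[ y,z>R_{n-1},\qquad 0<\delta:=\delta_{n-1}\le\frac1{30}\Big(\frac58\Big)^{n-1}\le\eta_n . \]
Define
\[ \varepsilon_n=\frac{\delta_{n-1}}{16(1+t_{n-1})},\qquad R_n=\frac{\eta_n}{\varepsilon_n},\qquad \psi=\varepsilon_n\ \text{on }(R_{n-1},R_n], \]
with $\psi(0)=\varepsilon_1$. Write $Y=\varepsilon_ny$ and $Z=\varepsilon_nz$. At the start of the stage $Y,Z\le\delta/16$, and each of them grows by at most $\delta/16$ per step.

\emph{First term.} Use $\G_+$ until $Z\ge\eta_n-\delta/2$ for the first time. While $Y\le\eta_n$, the quantity $p+Y-Z$ is constant and lies in $[15\delta/16,17\delta/16]$. So $p\le3\eta_n$, and $\Delta Y=(p/q)\Delta Z\le6\eta_n\Delta Z$. Thus $Y$ grows by at most $6\eta_n^2$ in total, and it does stay below $\eta_n$. The loss of $p+q$ equals the growth of $Y$. At the end of the term, $Z\in[\eta_n-\delta/2,\,\eta_n-7\delta/16]$, and therefore
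\[ \eta_n+\frac{7\delta}{16}\le p+Y\le\eta_n+\frac{10\delta}{16}. \]

\emph{Second term.} Use $\G_-$ until the first time $t_n$ at which $Y>\eta_n$. Now $p+Y$ is constant. So $p\ge7\delta/16$ before $t_n$, the time $t_n$ is finite, and $3\delta/8\le\delta_n\le5\delta/8$.

During this term the evolution of $(y,p)$ does not involve $z$. Hence $t_n$, $\delta_n$ and $\varepsilon_{n+1}$ are determined without reference to the values of $\psi$ beyond $R_n$, and $z\le1+t_n<R_{n+1}$. Since $p\le3/20<q$ at all times, we have $z(t_n)\ge y(t_n)>R_n$. So the next stage can start. The loss of $p+q$ in this term is
\[ \sum\psi(z)\Delta z\le\frac{9\delta}{16}+\varepsilon_{n+1}(1+t_n)\le\delta , \]
where the two contributions come from the steps with $z\le R_n$ and with $z>R_n$.

The total loss of $p+q$ is at most
\[ \sum_{n\ge1}(6\eta_n^2+\delta_{n-1})\le\frac{\pi^2}{400}+\frac4{45}<\frac18 . \]
Hence $p+q\ge7/8$ and $q\ge7/8-3/20>1/2$. The estimates up to any given time use $q\ge1/2$ only at earlier times, so this assumption is justified by induction.

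The numbers $\varepsilon_n$ decrease, and $R_{n-1}\le1+t_{n-1}\le R_n/16$. Therefore $\int_0^\infty\psi\ge\frac{15}{16}\sum\eta_n=\infty$. Finally, $y$ and $z$ increase to infinity, so neither takes a value in some small open interval with left end $R_n$. Smoothing $\psi$ monotonically on these intervals does not change the solution and preserves non-integrability.
\end{IEEEproof}

\section{Conclusion}
Under local leadership, alternating leaders leave the C-S threshold $\beta=1/2$ unchanged, for every size of the flock and every order of succession. The reason is a consensus estimate whose rate is linear in the smallest weight, valid when the reciprocal weights are Lipschitz in time. For general weights, alternation does have a cost: a non-integrable tail may suffice for each of two leaders and fail when they take turns.

The constants in Theorem \ref{thm:main} are very poor in $N$, since the recursion for $c_m$ is cubic, and we have not determined their true size. We also leave open whether regular non-integrable weights that decay slightly faster than $1/r$, such as $1/(r\log r)$ for large $r$, give unconditional flocking under local leadership.

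\end{document}
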